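# Stochastic Adjoints for Measurable Drifts, with Optimal Convergence Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic adjoint method of Li et al. (2019) finds the pathwise gradient of a stochastic differential equation (SDE) by solving a second equation backward in time. Its correctness theorem assumes infinitely differentiable coefficients, and its convergence theorem gives no rate. For uniformly elliptic noise, we establish the adjoint identity for bounded measurable drift and Lipschitz diffusion, at every initial state. We give a constant-memory solver that never differentiates the drift and converges in every $L^p$ under the same assumptions. If the drift and the derivative of the diffusion are $\alpha$-Hölder, with $0<\alpha\le1$, its error after $N$ steps is $O(N^{-\alpha/2})$. No method that queries the Brownian path $N$ times on average has a better worst-case mean-square rate.

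## 1. Introduction

Many SDE models have drifts with kinks or jumps, arising from thresholds, switching controls or nonsmooth activations. Nondegenerate noise makes their solutions differentiable in the initial state nonetheless (Flandoli et al., 2010; Mohammed et al., 2015). Automatic differentiation can miss this derivative entirely. For $\mathrm dZ=1_{\{Z>0\}}\mathrm dt+\mathrm dW$, it treats the derivative of the drift as zero and returns $\partial Z_T/\partial Z_0=1$ at every step size. The true value is the exponential of the local time of $Z$ at zero.

Li et al. (2019, Theorem 3.1) showed that, for smooth coefficients, a backward adjoint equation started from the forward endpoint yields the gradient. Their Theorem C.2 gives convergence in probability for solvers that converge locally uniformly in the starting point. Uniformity is needed there because the forward endpoint depends on the noise that drives the backward solve.

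We remove all regularity of the drift when the noise is elliptic. Section 3 extends the adjoint identity and gives a solver with an explicit error bound. The proof replaces uniform convergence by a substitution lemma that needs no continuity in the starting point and loses nothing in the rate. Section 4 gives a matching lower bound. Table 1 in Appendix A compares these guarantees with earlier ones.

## 2. Background

Appendix B lists the analytic results that we use.

### 2.1. Stochastic Adjoint Method

Let $W$ be a $d$-dimensional Brownian motion, and consider
$$\mathrm dZ_t=b(t,Z_t)\,\mathrm dt+\sigma(t,Z_t)\circ\mathrm dW_t,\qquad Z_0=z,\quad 0\le t\le T.\tag{1}$$
Write $\sigma^j$ for the columns of $\sigma$, and set $c=\frac12\sum_j\nabla\sigma^j\,\sigma^j$. Both passes of the adjoint method solve an Itô equation
$$\mathrm dX_t=\beta(t,X_t)\,\mathrm dt+\sigma(t,X_t)\,\mathrm dB_t,\qquad X_0=x.\tag{2}$$
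The *forward triple* $(\beta,\sigma,B)$ is $(b+c,\sigma,W)$. The *backward triple* is
$$\big((c-b)(T-t,x),\ \sigma(T-t,x),\ W_{T-t}-W_T\big).$$

For smooth coefficients with bounded derivatives, (1) generates a flow of diffeomorphisms $\Phi_{s,t}$, and the backward solution is $X_{T-s}(x)=\Phi_{s,T}^{-1}(x)$ (Kunita, 2019, Theorem 3.7.1). For a loss $\mathcal L$, define the row vectors
$$A_s=\nabla\mathcal L(Z_T)\,\nabla Z_T\,(\nabla Z_s)^{-1},\qquad \mathsf F_s(x)=\nabla\mathcal L(x)\,(\nabla X_{T-s}(x))^{-1}.\tag{3}$$
Thus $A_0=\nabla_z\mathcal L(Z_T)$. The identity of Li et al. is $A_0=\mathsf F_0(Z_T)$.

### 2.2. Irregular Coefficients

For $P=(t,x)$, put $|P|=|t|^{1/2}+|x|$.

**Assumption (A).** The functions $b:\mathbb R^{1+d}\to\mathbb R^d$ and $\sigma:\mathbb R^{1+d}\to\mathbb R^{d\times d}$ are Borel, and
$$|b|,\ |\sigma|,\ |\sigma^{-1}|\le\kappa,\qquad |\sigma(P)-\sigma(P')|\le\kappa|P-P'|.$$
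The loss has a Lipschitz gradient.

We fix a bounded Borel version of $\nabla\sigma$ and interpret (1) in its Itô form. For either triple, (2) has a unique strong solution (Veretennikov, 1981).

We measure regularity by a weighted modulus. With $\chi(t,x)=(1+t^2+|x|^2)^{-d-1}$, let
$$\omega_q(f,\delta)=\sup_{|\tau|\le\delta}\big\|\chi\,(f(\cdot+\tau)-f)\big\|_{L^q(\mathbb R^{1+d})}.$$
For $q<\infty$, continuity of translations gives $\omega_q(f,\delta)\to0$ as $\delta\to0$ for every bounded Borel $f$. If $f$ is $\alpha$-Hölder for the distance $|P-P'|$, then $\omega_q(f,\delta)\le C\delta^\alpha$.

## 3. Sensitivities without Drift Derivatives

We first extend the adjoint identity. Let $\mathcal F_{s,T}$ be generated by the increments of $W$ on $[s,T]$.

**Theorem 3.1.** *Assume (A), and let $1\le p<\infty$. The forward and backward solutions are continuously differentiable in their starting points as $L^p$-valued maps, with almost surely invertible derivatives, so (3) is well defined. For every $z$, every $s\in(0,T]$ and every $\mathcal B(\mathbb R^d)\otimes\mathcal F_{s,T}$-measurable version of $\mathsf F_s$,*
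$$\mathsf F_s(Z_T)=A_s\quad\text{a.s.},\qquad\text{and}\qquad \nabla_z\mathcal L(Z_T)=\lim_{s\downarrow0}\mathsf F_s(Z_T)\quad\text{in }L^p.$$

The limit is used because $\mathsf F_0(Z_T)$ depends on the version of $\mathsf F_0$.

To compute the gradient, let $h=T/N\le1$, $\delta=\sqrt h$ and $t_k=kh$. Given an approximation $Y_k$ to (2), write $\sigma_k=\sigma(t_k,Y_k)$ and $\Delta B_k=B_{t_{k+1}}-B_{t_k}$. Draw fresh independent variables $U\sim\mathrm{Unif}(0,1)$ and $\xi\sim\mathcal N(0,I)$, and form two *probes*
$$P_k^\pm=(t_k+hU^2,\ Y_k\pm\delta U\sigma_k\xi).$$
For smooth $F$ with bounded derivatives, the substitution $s=hU^2$ and Gaussian integration by parts give
$$h\,\mathbb E\big[U(F(P_k^+)+F(P_k^-))\big]=\int_0^h\mathbb E\,F(t_k+s,Y_k+\sqrt s\,\sigma_k\xi)\,\mathrm ds,\tag{4}$$
$$\delta\,\mathbb E\big[(F(P_k^+)-F(P_k^-))\,\xi^\top\sigma_k^{-1}\big]=\int_0^h\mathbb E\,\nabla F(t_k+s,Y_k+\sqrt s\,\sigma_k\xi)\,\mathrm ds.\tag{5}$$
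The expectations are over $(U,\xi)$, and (4) also holds for bounded Borel $F$. So the sum of two drift evaluations estimates the drift, and their difference estimates its Jacobian. We set
$$\begin{aligned}
\beta_k&=U\big(\beta(P_k^+)+\beta(P_k^-)\big),& Y_{k+1}&=Y_k+h\beta_k+\sigma_k\Delta B_k,\\
D_k&=\delta\big(\beta(P_k^+)-\beta(P_k^-)\big)\xi^\top\sigma_k^{-1},& S_k&=\textstyle\sum_j\nabla\sigma^j(P_k^+)\,\Delta B_k^j,\\
M_k&=I-D_k-S_k+S_k^2.
\end{aligned}\tag{6}$$

> **Algorithm 1: Two-Probe Stochastic Adjoint**
>
> **Input:** $z$, $b$, $\sigma$, $\mathcal L$, the number of steps $N$, and a seed for the increments of $W$.
>
> 1. Run the state recursion in (6) for the forward triple from $z$. Keep only its endpoint $\hat Z$.
> 2. Draw an independent $\xi_*\sim\mathcal N(0,I)$. Set $Y_0=\hat Z+\delta\xi_*$ and $\hat A_0=\nabla\mathcal L(\hat Z)$.
> 3. For $k=0,\dots,N-1$, apply (6) for the backward triple with fresh probes, and set $\hat A_{k+1}=\hat A_kM_k$.
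>
> **Return** $\hat A_N$.

Memory does not grow with $N$. A backward step uses two evaluations of $\beta$, one linear solve with $\sigma_k$, and two vector-Jacobian products of the diffusion. For additive noise, no coefficient is differentiated.

**Theorem 3.2.** *Assume (A), and let $1\le p<\infty$. There is $q=q(p,d)<\infty$ such that, for every $z$,*
$$\max_{k\le N}\|\hat A_k-A_{T-t_k}\|_{L^p}\le C\varepsilon,\qquad \varepsilon:=\sqrt h+\omega_q(b,\sqrt h)+\omega_q(\nabla\sigma,\sqrt h),$$
*and $\max_k\|Y_k-Z_{T-t_k}\|_{L^p}\le C\sqrt h$. The constant depends only on $p,d,\kappa,T,z$ and $\mathcal L$. In particular:*

*(i) $\hat A_N\to\nabla_z\mathcal L(Z_T)$ in $L^p$, with no further assumption.*

*(ii) If $b$ and $\nabla\sigma$ are $\alpha$-Hölder for some $\alpha\in(0,1]$, the error is $O(N^{-\alpha/2})$.*

Appending parameters to the state would destroy ellipticity, so we treat drift parameters directly. They cost one more vector-Jacobian product per step.

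**Corollary 3.3.** *Assume (A). Let $b_\theta$ be Borel drifts with $|b_\theta-b|\le\kappa|\theta|$. Suppose that $b_\theta=b+g\theta+o(|\theta|)$ at almost every $(t,x)$, where $g$ is bounded and Borel. Then $\theta\mapsto\mathcal L(Z_T^\theta)$ is differentiable at $0$ in $L^p$. With $\check g(t,x)=g(T-t,x)$ and $q=q(p,d)$ large enough,*
$$\Big\|h\sum_{k<N}\hat A_k\,\check g(P_k^+)-\nabla_\theta\mathcal L(Z_T^\theta)\big|_{\theta=0}\Big\|_{L^p}\le C\big(\varepsilon+\omega_q(g,\sqrt h)\big).$$

Appendix C explains the structure of the proofs.

## 4. Optimality of the Rate

An *adaptive method* queries $W$ at times in $[0,T]$. It chooses each query time, when to stop, and its output as functions of the earlier answers and an independent random seed. It may know the coefficients completely.

**Theorem 4.1.** *Let $d=1$, $\sigma=1$, $z=0$, $\mathcal L(x)=x$ and $\alpha\in(0,1]$. There is $c_0>0$ with the following property. For every sufficiently large $N$, there is a drift with $|b|\le1$ and $|b(x)-b(y)|\le2|x-y|^\alpha$ for which every adaptive method with at most $N$ queries on average has output $\hat A$ satisfying*
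$$\|\hat A-\nabla_z\mathcal L(Z_T)\|_{L^2}\ge c_0N^{-\alpha/2}.$$

Algorithm 1 uses $W$ at $N$ times, so it attains the minimax rate on these Hölder classes.

## References

D. G. Aronson. Non-negative solutions of linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa*, 22, 1968.

O. Aryasova and A. Pilipenko. A representation for the derivative with respect to the initial data of the solution of an SDE with a non-regular drift and a Gaussian noise. arXiv:1605.06911, 2016.

K. Dareiotis, M. Gerencsér, and K. Lê. Quantifying a convergence theorem of Gyöngy and Krylov. *Ann. Appl. Probab.*, 33, 2023.

F. Flandoli, M. Gubinelli, and E. Priola. Flow of diffeomorphisms for SDEs with unbounded Hölder continuous drift. *Bull. Sci. Math.*, 134, 2010.

P. Kidger. On neural differential equations. arXiv:2202.02435, 2022.

P. Kidger, J. Foster, X. Li, and T. Lyons. Efficient and accurate gradients for neural SDEs. *NeurIPS*, 2021.

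R. Kruse and Y. Wu. A randomized Milstein method for stochastic differential equations with non-differentiable drift coefficients. *Discrete Contin. Dyn. Syst. B*, 24, 2019.

N. V. Krylov. *Controlled Diffusion Processes*. Springer, 1980.

N. V. Krylov. *Lectures on Elliptic and Parabolic Equations in Sobolev Spaces*. AMS, 2008.

H. Kunita. *Stochastic Flows and Jump-Diffusions*. Springer, 2019.

O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'ceva. *Linear and Quasi-linear Equations of Parabolic Type*. AMS, 1968.

R. Leburu, L. Nurbekyan, and L. Ruthotto. Differentiating through stochastic differential equations: A primer. arXiv:2601.08594, 2026.

X. Li, T.-K. L. Wong, R. T. Q. Chen, and D. Duvenaud. Scalable gradients and variational inference for stochastic differential equations. *Symposium on Advances in Approximate Bayesian Inference*, 2019.

X. Li, T.-K. L. Wong, R. T. Q. Chen, and D. Duvenaud. Scalable gradients for stochastic differential equations. *AISTATS*, 2020.

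O. Menoukeu-Pamen and L. Tangpi. Maximum principle for stochastic control of SDEs with measurable drifts. arXiv:2101.06205, 2021.

S.-E. A. Mohammed, T. K. Nilssen, and F. N. Proske. Sobolev differentiable stochastic flows for SDEs with singular coefficients: Applications to the transport equation. *Ann. Probab.*, 43, 2015.

T. Moritoki and D. Taguchi. Strong rate of convergence for the Euler–Maruyama scheme of SDEs with unbounded Hölder continuous drift coefficient. arXiv:2601.04738, 2026.

T. Müller-Gronbach and L. Yaroslavtseva. Sharp lower error bounds for strong approximation of SDEs with discontinuous drift coefficient by coupling of noise. arXiv:2010.00915, 2020.

Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 17, 2017.

E. Pardoux. Grossissement d'une filtration et retournement du temps d'une diffusion. *Séminaire de Probabilités XX*, 1986.

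A. Yu. Veretennikov. On strong solutions and explicit formulas for solutions of stochastic integral equations. *Math. USSR Sb.*, 39, 1981.

S. Wang, J. Blanchet, and P. Glynn. An efficient high-dimensional gradient estimator for stochastic differential equations. arXiv:2407.10065, 2024.

P. Xia, L. Xie, X. Zhang, and G. Zhao. $L^q(L^p)$-theory of stochastic differential equations. arXiv:1908.01255, 2019.

A. K. Zvonkin. A transformation of the phase space of a diffusion process that removes the drift. *Math. USSR Sb.*, 22, 1974.

## Appendix A. Comparison of Guarantees

Table 1: Results on pathwise gradients.

| Work | Drift | Diffusion | Guarantee |
|---|---|---|---|
| Li et al. (2019, 2020) | smooth | smooth | adjoint identity; convergence in probability |
| Kidger (2022) | differentiable | rough-path regularity | pathwise adjoint equation |
| Xia et al. (2019) | includes bounded Borel | Sobolev, elliptic | weak derivative exists; no solver |
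| This paper | bounded Borel | Lipschitz, elliptic | adjoint identity; convergence in every $L^p$ |
| This paper | $C^\alpha$ | $C^{1+\alpha}$, elliptic | optimal rate $N^{-\alpha/2}$ |

## Appendix B. Additional Background

**Notation.** We write $\|\cdot\|_r$ for the $L^r(\Omega)$ norm and $\|\psi\|_{r,T}=(\mathbb E\int_0^T|\psi_t|^r\mathrm dt)^{1/r}$. Sequences indexed by $k$ are identified with step functions. Repeated upper indices $j$ are summed from $1$ to $d$. Put $a=\sigma\sigma^\top$, $\mathcal A=\frac12a:\nabla^2+\beta\cdot\nabla$ and $\mathcal Dw=(\partial_tw,\nabla^2w)$. For $\zeta=(s,y)$, the dilation $\delta\zeta$ means $(\delta^2s,\delta y)$.

For a given triple, $\mathcal F_k$ is generated by $B$ up to $t_k$ and the probe variables of the steps before $k$. We write $\mathbb E_k$ for the corresponding conditional expectation. In continuous time, the probe variables of step $k$ are revealed immediately after $t_k$.

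Every estimate of moment order $r$ is asserted for all $q\ge q_0(r,d)$. Its proof uses earlier estimates at finitely many orders that depend only on $r$ and $d$. Constants $C$ may depend on $r,q,d,\kappa,T$. Exponents $\gamma$ depend only on $d$. Both may change between lines.

Set $[f]_P=\|\chi(\cdot-P)f\|_{L^q}$, $[f]=[f]_0$ and $[f]_*=\sup_P[f]_P$. Then $[f]_P\le C(1+|P|)^{4d+4}[f]$. Splitting a translation into $\lceil(1+|\zeta|)^2\rceil$ equal parts gives
$$[f(\cdot+\delta\zeta)-f]\le C(1+|\zeta|)^{4d+6}\,\omega_q(f,\delta).\tag{7}$$

### B.1. Quoted Estimates

**(F1) Maximal regularity** (Krylov, 2008, Chapter 5). Under (A), for all large $\lambda$ and all $w\in W^{1,2}_q(\mathbb R^{1+d})$,
$$\lambda\|w\|_{L^q}+\sqrt\lambda\|\nabla w\|_{L^q}+\|\mathcal Dw\|_{L^q}\le C\|(\partial_t+\mathcal A-\lambda)w\|_{L^q}.$$

**(F2) Parabolic Morrey inequality** (Ladyzhenskaya et al., 1968, Lemma II.3.3, with the Poincaré inequality in Krylov, 2008, Chapter 4). Let $q>d+2$. On any translate of $\{|t|\le\rho^2,\ |x|\le\rho\}$,
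$$\operatorname{osc}\nabla w\le C\rho\,(\operatorname{avg}|\mathcal Dw|^q)^{1/q},$$
$$\sup|\nabla w|\le C\rho\,(\operatorname{avg}|\mathcal Dw|^q)^{1/q}+C\rho^{-1}(\operatorname{avg}|w|^q)^{1/q}.$$

**(F3) Krylov's estimate** (Krylov, 1980, Chapter 2). Let $V$ be an Itô process with bounded coefficients and uniformly elliptic diffusion. Write $\mathbb E^s$ for conditioning on the past at time $s$. Then $\mathbb E^s\int_s^T|f(t,V_t)|\,\mathrm dt\le C\|f\|_{L^r}$ for $r\ge d+1$.

**(F4) Gaussian bound** (Aronson, 1968). For smooth coefficients satisfying (A), the transition density of (2) over time $s\le T$ is at most $Cs^{-d/2}e^{-|x-y|^2/(Cs)}$, with $C=C(d,\kappa,T)$. The result applies because $\mathcal A$ has a divergence form with bounded coefficients.

**(F5) Maximal function bound** (Xia et al., 2019, Lemma 2.1). Let $\mathcal M$ be the spatial Hardy–Littlewood operator over radii at most one. For smooth bounded $f$,
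$$|f(x)-f(y)|\le C|x-y|\big(\mathcal M|\nabla f|(x)+\mathcal M|\nabla f|(y)+\|f\|_\infty\big).$$
Moreover, $[\mathcal MF]_*\le C[F]_*$.

### B.2. Standard Consequences

Write $f=(\chi f)/\chi$ with the weight centered at $(s,V_s)$. Cauchy–Schwarz and (F3) give
$$\mathbb E^s\int_s^T|f(t,V_t)|^r\,\mathrm dt\le C[f]^r_{(s,V_s)},\qquad q\ge2r(d+1).\tag{8}$$
If $[f]_*\le C$, it follows that $\mathbb E^s\int_s^t|f|^2\le C(t-s)^{1/2}$.

Khasminskii's argument then bounds every exponential moment of $\int_0^T|f(t,V_t)|^2\mathrm dt$. Indeed, on an interval where all conditional tail integrals are at most $\vartheta$, expanding over ordered times bounds the $n$th moment by $n!\vartheta^n$. One then concatenates short intervals. The same argument applies to nonnegative adapted sums.

For $r\ge4$ and $\mathcal F_{i+1}$-measurable $\rho_i$, the Burkholder and Hölder inequalities give
$$\Big\|\max_{k\le n\le l}\Big|\sum_{k\le i<n}\rho_i\Big|\Big\|_r\le C(t_l-t_k)^{1/4}\big(\delta^{-1}\|\rho_i\|_{r,T}+h^{-1}\|\mathbb E_i\rho_i\|_{r,T}\big).\tag{9}$$
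Likewise, the running maximum of $\int\psi\,\mathrm dB$ or $\int\psi\,\mathrm dt$ over an interval of length $\ell$ has $L^r$ norm at most $C\ell^{1/4}\|\psi\|_{r,T}$.

Finally, suppose that $\mathrm dV=\psi^0\mathrm dt+\psi\,\mathrm dB$, where $V_0$ is deterministic and
$$|\psi^0|\le m^2(|V|+|\mathcal R|),\qquad|\psi|\le m(|V|+|\mathcal R|).$$
If $\int_0^Tm^2$ has bounded exponential moments of every order, then
$$\sup_t\|V_t\|_r\le C\big(|V_0|+\|\sup_t|\mathcal R_t|\|_{2r}\big).\tag{10}$$
To see this, put $I_t=C_r\int_0^tm^2$. By Itô's formula, $e^{-I}|V|^{2r}-\int e^{-I}|\mathcal R|^{2r}\mathrm dI$ is a local supermartingale. Use $\int e^{-I}\mathrm dI\le1$, Fatou's lemma and Cauchy–Schwarz.

## Appendix C. Details on the Error Analysis

In this appendix and in Appendices F and G, the coefficients satisfy (A) and are smooth with bounded derivatives. No constant depends on that extra smoothness, which Appendix H removes. For both triples, $\omega_q(\beta,\delta)+\omega_q(\nabla\sigma,\delta)\le C\varepsilon$.

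### C.1. Change of Variables

Following Zvonkin (1974), let $u$ be the bounded solution of $(\partial_t+\mathcal A-\lambda)u=-\beta$ on $\mathbb R^{1+d}$. It is smooth with bounded derivatives. Put $\varphi(t,x)=x+u(t,x)$ and $Q=\nabla\varphi$, so that
$$\partial_tu+\tfrac12a:\nabla^2u+Q\beta=\lambda u.\tag{11}$$

The first and second derivatives of $\chi$ are bounded by $C\chi$. Hence, after increasing $\lambda$, (F1) holds with any norm $[\cdot]_P$ in place of $L^q$. This gives $\lambda[u]_*+[\mathcal Du]_*\le C$. By (F2) with $\rho=\lambda^{-1/2}$, we can fix $\lambda$ so that $|\nabla u|\le\frac12$. Then $Q^{\pm1}$ are bounded, and $\varphi(t,\cdot)$ is uniformly bi-Lipschitz.

Let a subscript $\tau$ denote translation. We have
$$(\partial_t+\mathcal A-\lambda)(u_\tau-u)=-Q_\tau(\beta_\tau-\beta)-\tfrac12(a_\tau-a):\nabla^2u_\tau.$$
Therefore $\omega_q(u,\delta)+\omega_q(\mathcal Du,\delta)\le C\varepsilon$. By (7) and (F2) with $\rho=1$,
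$$|Q(P+\delta\zeta)-Q(P)|\le C\varepsilon(1+|P|+|\zeta|)^\gamma.\tag{12}$$

### C.2. Deterministic Starting Points

For either triple, start (2) at $x$ and (6) at $Y_0=x+\delta v$, with $x,v$ deterministic. We write $\lesssim$ for an inequality up to a factor $C(1+|x|+|v|)^\gamma$. Define
$$J_t=\nabla X_t,\quad K_t=J_t^{-1},\quad\hat K_k=M_0\cdots M_{k-1},\quad\Pi_k=(t_k,Y_k),\quad Q_k=Q(\Pi_k),$$
$$e_k=\varphi(\Pi_k)-\varphi(t_k,X_{t_k}),\qquad\tilde J_t=Q(t,X_t)J_t,\qquad\Gamma_k=\hat K_kQ_k^{-1}\tilde J_{t_k}.$$
In particular,
$$\hat K_k=\Gamma_k\,K_{t_k}\,Q(t_k,X_{t_k})^{-1}Q_k.\tag{13}$$

Call a family $\Theta_k(x,v)$ *$\rho$-controlled* if $\Theta_k$ is $\mathcal B(\mathbb R^{2d})\otimes\mathcal F_k$-measurable and, for every $r$ and $k\le l$,
$$\|\Theta_0\|_r\lesssim\rho,\qquad\|\Theta_l-\Theta_k\|_r\lesssim\rho\,(t_l-t_k)^{1/4}.$$

**Proposition C.1.** *The $L^r$ norms of $J_t$, $K_t$ and $\hat K_k$ are at most $C$. The family $e_k$ is $\delta$-controlled, and $\Gamma_k-I$ is $\varepsilon$-controlled. Consequently, by (12) and (13),*
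$$\|Y_k-X_{t_k}\|_r\lesssim\delta,\qquad\|\hat K_k-K_{t_k}\|_r\lesssim\varepsilon.\tag{14}$$

### C.3. Starting from the Forward Endpoint

Given the noise on $[s,T]$, the forward endpoint still has a density, supplied by the noise on $[0,s]$. Substituting it into a backward estimate costs a small negative power of $s$. On dyadic time blocks, the factor $(t_l-t_k)^{1/4}$ outweighs this cost.

To include $s=0$, we perturb the initial state in the analysis only. Let $\xi'\sim\mathcal N(0,I)$ be independent of everything else. For $\eta\in\{0,\delta\}$, put $Z^\eta_t=\Phi_{0,t}(z+\eta\xi')$. Let $\mathcal H_s$ be generated by $\mathcal F_{s,T}$ and all backward probe variables. Constants may now also depend on $z$ and $\mathcal L$.

**Lemma C.2 (Substitution).**

*(i) If $F$ is $\mathcal B(\mathbb R^d)\otimes\mathcal H_s$-measurable, $s+\eta^2>0$ and $r\ge2p$, then*
$$\|F(Z_T^\eta)\|_p\le C(s+\eta^2)^{-d/(2r)}\Big(\int\mathbb E|F(x)|^re^{-|x|}\,\mathrm dx\Big)^{1/r}.$$

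*(ii) Let $x_*=Z_T^\delta$ and $v_*=(\hat Z+\delta\xi_*-x_*)/\delta$. If $\Theta$ is $\rho$-controlled for the backward triple, then $\max_k\|\Theta_k(x_*,v_*)\|_p\le C\rho$.*

## Appendix D. Related Work

**Adjoints for SDEs.** The forward and backward structure of Algorithm 1, including regeneration of the noise from a seed, is due to Li et al. (2019, 2020). Kidger (2022) justifies the adjoint equation through rough paths, and Kidger et al. (2021) remove reconstruction error with a reversible solver. Leburu et al. (2026) give a recent account. These methods differentiate the drift. Wang et al. (2024) estimate gradients of expectations under second-order differentiability and test a ReLU drift numerically. We know of no earlier convergence theorem for a constant-memory pathwise adjoint with Hölder or measurable drift.

**Irregular flows.** Differentiability of the flow is known for Hölder drift (Flandoli et al., 2010) and, in the Sobolev sense, for measurable drift (Mohammed et al., 2015; Xia et al., 2019). Aryasova and Pilipenko (2016) give a representation of the derivative for non-regular drift. Menoukeu-Pamen and Tangpi (2021) use the Sobolev flow to define an adjoint process in stochastic control. What Theorem 3.1 adds is the identification with the backward solution at the random endpoint, for every initial state.

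**Numerical methods.** Rates for the state under irregular drift are given by Dareiotis et al. (2023) and Moritoki and Taguchi (2026), among others. Müller-Gronbach and Yaroslavtseva (2020) prove lower bounds for the state. Our probes combine randomized time quadrature (Kruse and Wu, 2019) with Gaussian two-point derivative estimates (Nesterov and Spokoiny, 2017). The conditional density behind Lemma C.2(i) is familiar from time reversal of diffusions (Pardoux, 1986).

## Appendix E. Discussion

Elliptic noise allows the stochastic adjoint to dispense with derivatives of the drift, both in theory and in computation. Li et al. do not need ellipticity for smooth coefficients. Some nondegeneracy is necessary here, since without noise a Hölder drift need not determine a unique solution.

Our bounds concern the particular solver (6), and their constants depend on the dimension. We have not treated parameters of the diffusion. For discontinuous drifts, we do not claim that the modulus bound is sharp.

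## Appendix F. Proof of Proposition C.1

Interpolate the scheme by $Y(t)=Y_k+(t-t_k)\beta_k+\sigma_k(B_t-B_{t_k})$ for $t\in[t_k,t_{k+1}]$. Estimate (8) applies to both $X$ and $Y(\cdot)$. Write $a_k=\sigma_k\sigma_k^\top$.

**Local averages.** Let $\mu$ be the probability measure on $\mathbb R^{1+d}$ with density proportional to $(1+|\zeta|)^{-(4d+7)q}$. For Borel $F$, put
$$\langle F\rangle_k=\|F(\Pi_k+\delta\,\cdot)\|_{L^q(\mu)},\qquad\bar F_k=\int F(\Pi_k+\delta\zeta)\,\mu(\mathrm d\zeta),$$
$$F^\sharp(P)=\|F(P+\delta\,\cdot)-F(P)\|_{L^q(\mu)}.$$
Fubini's theorem and (7) give $[F^\sharp]\le C\omega_q(F,\delta)$ and $[F^\sharp]_*\le2[F]_*$. Let $R=1+|P-\Pi_k|/\delta$. Shifting the density of $\mu$ gives $\langle F-F(P)\rangle_k\le R^{4d+7}F^\sharp(P)$, and hence
$$\langle F-\bar F_k\rangle_k+|\bar F_k-F(P)|\le3R^\gamma F^\sharp(P).\tag{15}$$

Take $f=(\beta,\nabla\sigma,\mathcal Du)$, so that $[f]_*\le C$ and $\omega_q(f,\delta)\le C\varepsilon$. Its local size and oscillation are measured by
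$$G_k=1+\langle f\rangle_k,\qquad O_k=\langle f-\bar f_k\rangle_k+\delta G_k^2.$$
Scaling gives $G_k\le C\delta^{-(d+2)/q}$. Thus
$$\delta G_k\le C,\qquad\delta\le\delta G_k^2\le O_k\le CG_k.$$

Apply (15) with $P=(t,Y(t))$, for which $R$ has bounded conditional moments, and use (8). This yields $\mathbb E_k\,h\sum_{i\ge k}G_i^r\le C$, and then
$$\|G\|_{r,T}\le C,\qquad\|O\|_{r,T}\lesssim\varepsilon,\qquad\mathbb E\exp\Big(C'h\sum_kG_k^2\Big)\le C(C')\quad\text{for all }C'.\tag{16}$$
The last bound is Khasminskii's argument applied to $\mathbb E_k\,h\sum_{k\le i<l}G_i^2\le C(t_l-t_k)^{1/2}$. If $h$ exceeds the interval length required there, then $N$ is bounded and $hG_k^2\le C$ suffices.

Within step $k$, write $\bar\beta$, $\Sigma^j$ and $H$ for the components of $\bar f_k$ corresponding to $\beta$, $\nabla\sigma^j$ and $\nabla^2u$. Let $H[y]$ be the matrix obtained by contracting one derivative index with $y$, so that $H[y]y'=H[y']y$. Apply (F2) with radius $\delta(1+|\zeta|)$ to
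$$(s,y)\mapsto u(\Pi_k+(s,y))-s\,\overline{(\partial_tu)}_k-\tfrac12H[y]y.$$
The result is
$$Q(\Pi_k+(s,y))=Q_k+H[y]+\varrho(s,y),\qquad|\varrho(\delta\zeta)|\le C\delta O_k(1+|\zeta|)^\gamma.\tag{17}$$

We write $V=\mathcal O(w)$ when $(\mathbb E_k|V|^r)^{1/r}\le Cw$ for every $r$, under our convention on $q$. These bounds multiply by Hölder's inequality. For $0<\vartheta\le1$,
$$F\big(\Pi_k+(hU^2,\pm\vartheta\delta U\sigma_k\xi)\big)=\mathcal O\big(\vartheta^{-d/q}\langle F\rangle_k\big).\tag{18}$$
Indeed, $(U^2,U\sigma_k\xi)$ has density at most $Cs^{-(d+1)/2}e^{-|y|^2/(Cs)}1_{\{0<s<1\}}$. Its density relative to $\mu$ is therefore bounded in $L^{r'}(\mu)$ for $r'<(d+2)/(d+1)$. Hölder's inequality proves (18) for $\vartheta=1$ when $q>r(d+2)$. Rescaling $y$ gives the general case, since the density of $\mu$ decreases in $|y|$.

**Bounding the state error.** Let $e(t)=\varphi(t,Y(t))-\varphi(t,X_t)$. Itô's formula and (11) give
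$$\mathrm de=\lambda\big(u(t,Y)-u(t,X)\big)\mathrm dt+\big((Q\sigma)(t,Y)-(Q\sigma)(t,X)\big)\mathrm dB+\mathrm d\mathcal R,$$
where $\mathcal R_0=0$ and, with functions evaluated at $(t,Y(t))$,
$$\mathrm d\mathcal R=Q(\sigma_k-\sigma)\,\mathrm dB+\big[\tfrac12(a_k-a):\nabla^2u+(Q-Q_k)(\beta_k-\beta)\big]\mathrm dt+Q_k(\beta_k-\beta)\,\mathrm dt.$$
The first two integrands have $\|\cdot\|_{r,T}$ norm at most $C\delta$, by (8), (16) and (17).

The integral of the last term over one step is bounded by $Ch$, and its $\mathbb E_k$-mean is bounded by $Ch\delta$. For the second claim, use (4) and condition on the probes. The laws $\mathcal N(s\beta_k,sa_k)$ and $\mathcal N(0,sa_k)$ are within $C\sqrt s$ in total variation.

By (9), we obtain
$$\|\sup_t|\mathcal R_t|\|_r\le C\delta,\qquad\|\mathcal R_{t_l}-\mathcal R_{t_k}\|_r\le C\delta(t_l-t_k)^{1/4}.$$
By (F5), inequality (10) applies to $V=e-\mathcal R$ with
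$$m_t=C\big(1+\mathcal M|\nabla^2u|(t,X_t)+\mathcal M|\nabla^2u|(t,Y(t))\big).$$
It gives $\|e(t)\|_r\le C\delta(1+|v|)$. The integrands of $e-\mathcal R$ then have $\|\cdot\|_{r,T}$ norm $\lesssim\delta$. Hence $e_k$ is $\delta$-controlled.

**Expanding the exact Jacobian.** Differentiating $\mathrm d\varphi(t,X_t)=\lambda u\,\mathrm dt+Q\sigma\,\mathrm dB$ in $x$ gives
$$\mathrm d\tilde J=(\Lambda^0\mathrm dt+\Lambda^j\mathrm dB^j)\tilde J,\qquad\Lambda^0=\lambda\nabla u\,Q^{-1},\quad\Lambda^j=(\nabla^2u[\sigma^j]+Q\nabla\sigma^j)Q^{-1},\tag{19}$$
with coefficients evaluated at $(t,X_t)$. The inverse satisfies
$$\mathrm d\tilde J^{-1}=\tilde J^{-1}\big((\Lambda^j\Lambda^j-\Lambda^0)\mathrm dt-\Lambda^j\mathrm dB^j\big).$$
Thus (10), with $m=C(1+|\nabla^2u|(t,X_t))$, bounds the moments of $\tilde J^{\pm1}$, $J$ and $K$.

For $t$ in step $k$, put $\Xi(t)=\tilde J_t\tilde J_{t_k}^{-1}$, and let $\Xi_k=\tilde J_{t_{k+1}}\tilde J_{t_k}^{-1}$. Burkholder's inequality on each step and (8) give $\|\Xi(\cdot)-I\|_{r,T}\le C\delta$. Define
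$$\bar\Lambda^0_k=\lambda\nabla u(\Pi_k)Q_k^{-1},\qquad\bar\Lambda_k^j=(H[\sigma_k^j]+Q_k\Sigma^j)Q_k^{-1},\qquad\bar\Xi_k=I+h\bar\Lambda^0_k+\bar\Lambda_k^j\Delta B_k^j.$$
With $P=(t,X_t)$, estimates (15) and (17) bound every difference $\Lambda-\bar\Lambda_k$ by $CR^\gamma(f^\sharp(P)+\delta G_k^2)$. The state estimate gives $\|R\|_r\lesssim1$. Hence $\|\Lambda-\bar\Lambda\|_{r,T}\lesssim\varepsilon$.

Call a sequence of $\mathcal F_{k+1}$-measurable variables $\rho_k$ *negligible* if, for every $r$,
$$\|\rho_k\|_{r,T}\lesssim\delta\varepsilon,\qquad\|\mathbb E_k\rho_k\|_{r,T}\lesssim h\varepsilon.$$
The preceding bounds show that
$$\Xi_k-\bar\Xi_k=\int_{t_k}^{t_{k+1}}(\Lambda^0\Xi-\bar\Lambda^0_k)\,\mathrm dt+\int_{t_k}^{t_{k+1}}(\Lambda^j\Xi-\bar\Lambda_k^j)\,\mathrm dB^j$$
is negligible.

**Expanding the numerical Jacobian.** Let $\hat\Xi_k=Q_{k+1}(I+D_k+S_k)Q_k^{-1}$. We claim that
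$$\hat\Xi_k-\bar\Xi_k=\mathcal O(\delta O_k),\qquad|\mathbb E_k(\hat\Xi_k-\bar\Xi_k)|\le ChG_kO_k.\tag{20}$$
Drop the index on $D,S,G,O,\Delta B$, and put $\Delta Q=Q_{k+1}-Q_k$. Then
$$\begin{aligned}(\hat\Xi_k-\bar\Xi_k)Q_k={}&(\Delta Q-H[\sigma_k\Delta B])+Q_kD+Q_k(S-\Sigma^j\Delta B^j)\\&+\Delta Q\,(D+S)-h\lambda\nabla u(\Pi_k).\end{aligned}\tag{21}$$
By (17) and (18), each of $\Delta Q-H[\sigma_k\Delta B]$, $D$ and $S-\Sigma^j\Delta B^j$ is $\mathcal O(\delta O)$. Also $D,S=\mathcal O(\delta)$ and $\Delta Q=\mathcal O(\delta G)$. Since $hG\le\delta O$, the first part of (20) follows.

For the mean, write $\approx$ for equality up to $ChGO$. The terms $H[\sigma_k\Delta B]$ and $S-\Sigma^j\Delta B^j$ have mean zero. Moreover,
$$\mathbb E_k[\Delta Q\,D]\approx0,\qquad\mathbb E_k[\Delta Q\,S]\approx hH[\sigma_k^j]\Sigma^j.$$
It remains to prove
$$\mathbb E_k\Delta Q\approx h\lambda\nabla u(\Pi_k)-Q_k\mathbb E_kD-hH[\sigma_k^j]\Sigma^j.\tag{22}$$

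We first remove the drift from the step. Given the probes, the likelihood ratio of $\mathcal N(h\beta_k,ha_k)$ to $\mathcal N(0,ha_k)$ is within $C\delta$ of $1$ in $L^2$. So (17) gives
$$\mathbb E_k\varrho(h,h\beta_k+\sigma_k\Delta B)\approx\mathbb E_k\varrho(h,\sigma_k\Delta B).$$
Also $|\mathbb E_k\beta_k-\bar\beta|\le CO$ by (18). Therefore
$$\mathbb E_k\Delta Q\approx hH[\bar\beta]+\mathbb E_kQ(\Pi_k+(h,\sigma_k\Delta B))-Q_k=hH[\bar\beta]+\mathcal G\psi.\tag{23}$$
The equality is Itô's formula. Here $\mathcal GF$ denotes either side of (5), and
$$\psi=\partial_tu+\tfrac12a_k:\nabla^2u=\lambda u-Q\beta+\tfrac12(a_k-a):\nabla^2u.$$

We expand $\psi$ at either probe, using coordinates $(s,y)$ centered at $\Pi_k$. By (17) and (18),
$$\begin{aligned}
u(s,y)&=u(s,0)+\nabla u(\Pi_k)y+\mathcal O(hG),\\
Q\beta&=Q_k\beta+H[\bar\beta]y+\mathcal O(\delta GO),\\
(a_k-a):\nabla^2u&=(a_k-a):H+\mathcal O(\delta O).
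\end{aligned}$$
Integrating (18) over $\vartheta$ gives
$$\sigma^j(s,y)-\sigma^j(s,0)=\int_0^1\nabla\sigma^j(s,\vartheta y)y\,\mathrm d\vartheta=\Sigma^jy+\mathcal O(\delta O).$$
Since $a:H=H[\sigma^j]\sigma^j$, symmetry of $H$ yields
$$\tfrac12\big(a(s,y)-a(s,0)\big):H=H[\sigma_k^j]\Sigma^jy+\mathcal O(\delta GO).$$
Altogether, for a function $\psi_0$ of time alone,
$$\psi=\psi_0(s)-Q_k\beta+\big(\lambda\nabla u(\Pi_k)-H[\bar\beta]-H[\sigma_k^j]\Sigma^j\big)y+\mathcal O(\delta GO).$$

The operator $\mathcal G$ annihilates $\psi_0$, sends $\beta$ to $\mathbb E_kD$, and sends a linear map of $y$ to $h$ times its matrix. By the left side of (5), the remainder contributes at most $ChGO$. On substitution into (23), the two terms $hH[\bar\beta]$ cancel. This proves (22), and hence (20). By (16), $\Xi_k-\hat\Xi_k$ is negligible.

**Bounding the adjoint error.** Define $\Upsilon_k$ by $I+\Upsilon_k=Q_kM_kQ_{k+1}^{-1}$, so that $\Upsilon_k=\mathcal O(\delta G_k)$. The identity
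$$M_k(I+D+S)=I-D^2-DS-SD+S^2D+S^3$$
gives
$$(I+\Upsilon_k)\hat\Xi_k=I+\mathcal O(hO_k).\tag{24}$$
Thus $\Upsilon_k=-(\hat\Xi_k-I)-\Upsilon_k(\hat\Xi_k-I)+\mathcal O(hO_k)$, and (20) gives $|\mathbb E_k\Upsilon_k|\le ChG_k^2$.

The matrices $V_k=\hat K_kQ_k^{-1}$ satisfy $V_{k+1}=V_k(I+\Upsilon_k)$. Taylor's formula for the Frobenius norm, together with $\delta G_k\le C$, gives
$$\mathbb E_k|V_{k+1}|^{2r}\le(1+ChG_k^2)|V_k|^{2r}.$$
Hence $\exp(-Ch\sum_{i<k}G_i^2)|V_k|^{2r}$ is a supermartingale. Cauchy–Schwarz and (16) give $\|\hat K_k\|_r\le C$.

Finally, (24) yields
$$\Gamma_{k+1}-\Gamma_k=V_k\big[(I+\Upsilon_k)(\Xi_k-\hat\Xi_k)+\mathcal O(hO_k)\big]\tilde J_{t_k}.$$
The bracket is negligible, because $\|\Upsilon_k(\Xi_k-\hat\Xi_k)\|_{r,T}\lesssim h\varepsilon$. The outer factors are $\mathcal F_k$-measurable with bounded moments, so the product is negligible too. Now (9) bounds the increments of $\Gamma$, and (12) gives $|\Gamma_0-I|\lesssim\varepsilon$. ■

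## Appendix G. Proof of Lemma C.2

**Part (i).** The variable $Z_s^\eta$ is independent of $\mathcal H_s$. By (F4), its density is at most $C(s+\eta^2)^{-d/2}$. Put
$$w=e^{-|Z_T^\eta|}\,|\det\nabla\Phi_{s,T}(Z_s^\eta)|.$$
Conditioning on $\mathcal H_s$ and changing variables by $\Phi_{s,T}$ gives
$$\mathbb E\big[|F(Z_T^\eta)|^rw\big]\le C(s+\eta^2)^{-d/2}\int\mathbb E|F(x)|^re^{-|x|}\,\mathrm dx.$$
We have $\mathbb Ew^{-1}\le C$, by the Gaussian tails of $Z_T^\eta$ and the Jacobian bounds of Proposition C.1. Since $r\ge2p$, Hölder's inequality gives
$$\|F(Z_T^\eta)\|_p\le\|F(Z_T^\eta)w^{1/r}\|_r\,\|w^{-1/r}\|_r,$$
which proves (i).

**Part (ii).** Stopping $\Theta$ at an index preserves the hypothesis, so it suffices to bound $\Theta_N$.

Write $v_*=v_0+\xi_*$, where $v_0=(\hat Z-x_*)/\delta$. Apply (14) to the forward triple with $x=z+\delta\xi'$ and $v=-\xi'$, conditionally on $\xi'$. It shows that $v_0$ has bounded moments. If $\mathfrak n$ is the standard Gaussian density, then $\|\mathfrak n(v-v_0)\|_2\le C_n(1+|v|)^{-n}$ for each $n$. Since $\xi_*$ is independent of $(\Theta,x_*,v_0)$, any increment $F$ of $\Theta$ satisfies
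$$\begin{aligned}\mathbb E|F(x_*,v_*)|^p&=\int\mathbb E\big[|F(x_*,v)|^p\,\mathfrak n(v-v_0)\big]\mathrm dv\\&\le C_n\int\|F(x_*,v)\|_{2p}^p\,(1+|v|)^{-n}\,\mathrm dv.\end{aligned}\tag{25}$$

Set $n_0=N$ and $n_{i+1}=\lfloor n_i/2\rfloor$, stopping at zero. The increment $F_i=\Theta_{N-n_{i+1}}-\Theta_{N-n_i}$ is an $\mathcal H_s$-measurable field for $s=n_{i+1}h$, and $s+h\ge n_ih/2$. Part (i), with $2p$ in place of $p$ and $r=4\max(p,d)$, gives
$$\|F_i(x_*,v)\|_{2p}\le C\rho(1+|v|)^\gamma(n_ih)^{1/4-d/(2r)}\le C\rho(1+|v|)^\gamma\,2^{-i/8}.$$
Taking $n>\gamma p+d$ in (25) gives $\|F_i(x_*,v_*)\|_p\le C\rho\,2^{-i/8}$. The same argument with $s=T$ bounds $\Theta_0(x_*,v_*)$ by $C\rho$. Summing over $i$ completes the proof. ■

## Appendix H. Proofs of Theorems 3.1 and 3.2

**Theorem 3.2 for smooth coefficients.** The backward pass starts at $x_*+\delta v_*$. The flow property gives
$$X_{t_k}(x_*)=Z^\delta_{T-t_k},\qquad K_{t_k}(x_*)=\nabla Z_T^\delta\,(\nabla Z^\delta_{T-t_k})^{-1},$$
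and both have bounded moments. By Proposition C.1 and Lemma C.2(ii), at $(x_*,v_*)$ we have $\|e_k\|_r\le C\delta$ and $\|\Gamma_k-I\|_r\le C\varepsilon$. Equations (12) and (13) hold pathwise, so
$$\|Y_k-Z^\delta_{T-t_k}\|_r\le C\delta,\qquad\big\|\hat K_k-\nabla Z_T^\delta(\nabla Z^\delta_{T-t_k})^{-1}\big\|_r\le C\varepsilon.$$

Next, use (14) to compare both $Z$ and $Z^\delta$ with the forward scheme started at $z$. At grid times, their states differ by at most $C\delta$ in $L^r$, and their inverse Jacobians by at most $C\varepsilon$. The moment bounds give the same estimate for the Jacobians themselves. We may therefore replace $Z^\delta$ by $Z$ above. Since $\hat A_k=\nabla\mathcal L(\hat Z)\hat K_k$ and $\|\hat Z-Z_T\|_r\le C\delta$, the bounds of Theorem 3.2 follow.

**Removing smoothness.** We use an elementary fact.

$(\ast)$ *Let $F_n\to F$ almost everywhere, with a uniform bound. Let $V_n\to V$ in probability, with densities bounded in some $L^r$, $r>1$. Then $F_n(V_n)\to F(V)$ in probability.*

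Indeed, $V$ has a density with the same bound. By tightness we may restrict to a ball. There, Hölder's inequality allows us to replace $F_n$ and $F$ by one continuous approximation of $F$.

Let $b^n,\sigma^n$ be space-time mollifications with compactly supported kernels. For large $n$, they satisfy (A) with $2\kappa$, and their moduli are at most $C$ times the original ones. Moreover, $\sigma^n\to\sigma$ uniformly, while $\beta^n\to\beta$ and $\nabla\sigma^n\to\nabla\sigma$ almost everywhere.

Fix $h$. The density bound in the proof of (18) shows that the probes have densities bounded in some $L^r$, $r>1$, uniformly in $n$. By $(\ast)$ and induction over the steps, the scheme for $(b^n,\sigma^n)$ started at $x_n\to x$ converges in probability to the scheme for $(b,\sigma)$ started at $x$. The same holds for all of Algorithm 1. The convergence holds in every $L^p$, because for fixed $h$ all iterates are dominated by polynomials in the Gaussian inputs.

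Combining this with (14) gives
$$\limsup_{n\to\infty}\|K_T^n(x_n)-\hat K_N(x)\|_p\le C(1+|x|)^\gamma\varepsilon.\tag{26}$$
The right side tends to zero with $h$. So $K_T^n(x_n)$ is Cauchy in $L^p$, and its limit depends only on $x$. Thus $K^n_T$ converges locally uniformly to a continuous $L^p$-valued function. The same argument applies to $X_T^n$, and to any horizon $t$ in place of $T$. The moment bounds show that the limiting matrices are invertible and that $J_t^n$ also converges.

By (F3), we can apply $(\ast)$ to $(t,X_t^n)$ on $[0,T]\times\Omega$. Hence the limit of $X^n$ solves (2), and it is the unique strong solution. Passing to the limit in
$$X_t^n(x')-X_t^n(x)=\int_0^1J_t^n(x+\vartheta(x'-x))(x'-x)\,\mathrm d\vartheta$$
proves the differentiability assertion of Theorem 3.1. The chain rule gives $\nabla_z\mathcal L(Z_T)=A_0$. Estimate (14) and the bounds of Theorem 3.2 now pass to the limit at fixed $h$. This proves Theorem 3.2.

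**The adjoint identity.** Fix $s>0$, and consider $\mathcal B(\mathbb R^d)\otimes\mathcal F_{s,T}$-measurable fields. Lemma C.2(i) with $\eta=0$ holds for $Z_T^n$, uniformly in $n$. It therefore holds for $Z_T$ when the field is bounded and continuous in $x$. Such fields are dense in $L^r$ of any finite measure on the product space. Apply this to the sum of $e^{-|x|}\mathrm dx\otimes\mathbb P$ and the law of $(Z_T(\omega),\omega)$. The inequality then extends to all measurable fields. In particular, $\mathsf F_s(Z_T)$ does not depend on the version.

For the backward triple, abbreviate $K^n=K^n_{T-s}$ and $K=K_{T-s}$. Dominated convergence gives $K^n\to K$ in $L^r(e^{-|x|}\mathrm dx\otimes\mathbb P)$. Write
$$K^n(Z_T^n)-K(Z_T)=(K^n-K^m)(Z_T^n)+\big(K^m(Z_T^n)-K^m(Z_T)\big)+(K^m-K)(Z_T).$$
The outer terms are small for large $m,n$, by the substitution inequality. For fixed $m$, the middle term tends to zero in probability, by continuity of $K^m$. We may thus pass to the limit in $K^n(Z_T^n)=\nabla Z_T^n(\nabla Z_s^n)^{-1}$, obtaining $\mathsf F_s(Z_T)=A_s$.

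Finally, (19) gives $\|\tilde J_s-\tilde J_0\|_r\le Cs^{1/4}$, and (F2) shows that $Q$ is Hölder continuous. Both bounds are uniform in $n$. Hence $\nabla Z_s\to I$ in every $L^r$ as $s\downarrow0$, and $A_s\to A_0$ in $L^p$. ■

## Appendix I. Proof of Corollary 3.3

**The derivative.** For $\vartheta\in[0,1]$, let $Z^{\theta,\vartheta}$ and $A^{\theta,\vartheta}$ correspond to the drift $b+\vartheta(b_\theta-b)$. For smooth coefficients, variation of constants gives
$$\mathcal L(Z_T^\theta)-\mathcal L(Z_T)=\int_0^1\!\int_0^TA_t^{\theta,\vartheta}\,(b_\theta-b)(t,Z_t^{\theta,\vartheta})\,\mathrm dt\,\mathrm d\vartheta.$$
Mollification and $(\ast)$ extend this to our coefficients.

The modulus of the interpolated drift is at most $\omega_q(b,\delta)+C|\theta|$. So the argument for (26) shows that $(Z_t^{\theta,\vartheta},A_t^{\theta,\vartheta})\to(Z_t,A_t)$ in every $L^p$ as $\theta\to0$. Divide by $|\theta|$ and apply $(\ast)$ along any sequence for which $\theta/|\theta|$ converges. The derivative exists in $L^p$ and equals $\int_0^TA_t\,g(t,Z_t)\,\mathrm dt$.

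**The error.** Take smooth $b,\sigma$ and either triple, reading $g$ as $\check g$ for the backward one. Put
$$\Theta_k=h\sum_{i<k}\hat K_i\,g(P_i^+)-\int_0^{t_k}K_t\,g(t,X_t)\,\mathrm dt.$$
Compare both $g(P_i^+)$ and $g(t,X_t)$ with $\bar g_i$, using (18), (15) and (8). This gives
$$\|g(P_i^+)-g(t,X_t)\|_{r,T}\lesssim\omega_q(g,\delta).$$
Also $\|\hat K_i-K_t\|_{r,T}\lesssim\varepsilon$, by (14), (12) and $\|\Xi(\cdot)-I\|_{r,T}\le C\delta$. Hence $\Theta$ is $(\varepsilon+\omega_q(g,\delta))$-controlled.

By Lemma C.2(ii), the backward sum $h\sum_i\hat K_i\check g(P_i^+)$ approximates
$$\nabla Z_T^\delta\int_0^T(\nabla Z_t^\delta)^{-1}g(t,Z_t^\delta)\,\mathrm dt$$
to this accuracy. For the forward triple, the bound on $\Theta_N$ compares the integrals for $Z^\delta$ and $Z$ with the same numerical sum, so we may replace $Z^\delta$ by $Z$. Multiply by $\nabla\mathcal L(\hat Z)$ and remove smoothness as in Appendix H. ■

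## Appendix J. Proof of Theorem 4.1

Take $\nu^2=576(N+1)/T$ and $b(x)=\nu^{-\alpha}\sin(\nu x)$. For large $N$, this drift satisfies the stated bounds. The gradient is
$$A_0=\exp\Big(\nu^{1-\alpha}\int_0^T\cos(\nu Z_t)\,\mathrm dt\Big).$$

**Expanding the gradient.** Itô's formula gives
$$\nu\int_0^t\sin(\nu Z_s)\,\mathrm ds=2\int_0^t\cos(\nu Z_s)\,\mathrm dZ_s-\frac2\nu\sin(\nu Z_t),$$
$$\nu\int_0^T\cos(\nu Z_t)\,\mathrm dt=-2\int_0^T\sin(\nu Z_t)\,\mathrm dZ_t+\frac2\nu\big(1-\cos(\nu Z_T)\big).$$
The first identity shows that $\|\nu(Z_t-W_t)\|_2\le C\nu^{-\alpha}$. The second expression therefore equals $-2\int_0^T\sin(\nu W)\,\mathrm dW+O(\nu^{-\alpha})$ in $L^2$. Its exponential moments are bounded uniformly in $\nu$.

Put $V=\nu\int_0^T\cos(\nu W_t)\,\mathrm dt$. The second identity also holds with $W$ in place of $Z$. Expanding the exponential and using the Itô isometry, we obtain
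$$\|\nu^\alpha(A_0-1)-V\|_2\le C\nu^{-\alpha},\qquad\mathbb EV^2\to2T.\tag{27}$$

**Bounding the information in one query.** Let $\mathcal I_n$ be generated by the seed and the first $n$ answers, and let $m_n=\mathbb E[V\mid\mathcal I_n]$. Call $0$ and the queried times *nodes*. Given $\mathcal I_n$, the path consists of independent Brownian bridges between nodes, followed by a Brownian motion. This follows by induction, since each query time is determined by earlier information.

If $t$ is at distance $\ell$ from the nearest node, the conditional variance of $W_t$ is at least $\ell/2$. Therefore
$$|\mathbb E[\cos(\nu W_t)\mid\mathcal I_n]|\le e^{-\nu^2\ell/4}.$$
Each of the intervals into which the nodes divide $[0,T]$ thus contributes at most $8/\nu$ in absolute value to $m_n$. A query splits one interval into two and leaves the other contributions unchanged. Hence $|m_0|\le8/\nu$ and $|m_{n+1}-m_n|\le24/\nu$.

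Let $\tau$ be the number of queries, so that $\mathbb E\tau\le N$. Orthogonality of martingale increments gives
$$\mathbb E\big|\mathbb E[V\mid\mathcal I_\tau]\big|^2=\mathbb Em_\tau^2\le576(N+1)/\nu^2=T.$$
By (27), every $\mathcal I_\tau$-measurable variable is at $L^2$ distance at least $\sqrt T-o(1)$ from $V$. Applying this to $\nu^\alpha(\hat A-1)$ and using (27) again gives
$$\|\hat A-A_0\|_2\ge\nu^{-\alpha}\big(\sqrt T-o(1)\big)\ge c_0N^{-\alpha/2}$$
for all large $N$, uniformly over adaptive methods. ■
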